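# Confederated Learning at the Optimal Rate: Nonsmooth Losses, Random Scheduling and Inexact Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In confederated learning (CFL), a decentralized network of edge servers trains a model on the data of $N$ users, each scheduled with probability $\alpha$ per round. For $\mu$-strongly convex, possibly nonsmooth losses, Wang, Fang, Li, Yuan and Ling proved an $O(1/K)$ rate after $K$ rounds, up to an error caused by inexact local solutions. We obtain an $O(1/K^2)$ rate for both the objective error and the consensus residual, with the same losses and the same communication per round. On a network of diameter $D$, a version of our method has error

$$O\Big(\Big(D^2+\frac1{\alpha^2N}\Big)\frac{\zeta^2}{\mu K^2}+\frac{\epsilon^2}{\mu}\Big)\tag{1}$$

once $K$ exceeds $D+1/\alpha$ by a logarithmic factor. Here $\zeta$ bounds the root mean square of the users' subgradients at the solution, and $\epsilon$ is the local accuracy. A lower bound for arbitrary randomized algorithms shows that (1) is minimax optimal over networks of diameter $D$, up to a universal constant.

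## I. Introduction

Federated learning [1] trains a model while leaving the data on users' devices. Since one server can support only a limited number of devices, Wang et al. [2] introduced CFL, in which several edge servers (ESs) each serve their own users and cooperate over a graph. They proposed an ADMM algorithm with random scheduling and inexact local solutions. Their main theorem bounds the objective error and the consensus residual of a time average by $O(1/K)$, plus a term proportional to the mean squared local error. The losses are strongly convex but need not be smooth or Lipschitz.

Faster rates are known in related settings. For smooth losses, linear convergence is available in CFL [3] and in decentralized finite-sum optimization [4]. Without smoothness, an $O(1/K^2)$ communication rate is known under full participation [5]. Randomized primal-dual methods [6], [7] also attain this order with exact local solutions, and the objective and feasibility bounds of [6, Thm. 3.5] scale as $1/(\alpha K)^2$.

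The closest result we know for the losses of [2] is due to Condat, Gasanov and Richtárik [8, Thm. 4.1]. For one server and exact local solutions, it bounds the squared distance to the solution $x^*$ by $O((|x^*|^2+\zeta^2/(\alpha\mu^2))/K^2)$. For Lipschitz losses on one machine, Woodworth and Srebro [9] studied the optimal number of proximal calls, using smoothing and Katyusha [10]. Katyusha has a linear minibatch speedup up to batch size $\sqrt N$, but it needs full gradients, which would involve all users.

We develop an accelerated penalty method for CFL and prove a matching lower bound. The method improves the rate of [2] to $O(1/K^2)$ and removes the error floor from its consensus bound. Even for one server, it replaces the factor $1/\alpha$ of [8] by $1+1/(\alpha^2N)$, a gain of order $\sqrt N$ at $\alpha=N^{-1/2}$. By (1), random scheduling costs only a constant factor whenever $\alpha\ge1/(D\sqrt N)$.

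Several ingredients come from earlier work. We use the SAGA estimator [11] and the negative momentum of [10]; other accelerations of SAGA appear in [12], [13]. Decreasing a smoothing parameter inside an accelerated loop follows [14], and the increasing consensus penalty follows [15]. The metric induced by the mixing matrix is similar to that of [16], and constant-then-decreasing schedules are used in [17]. The lower bound adapts the hidden chains of [9] and the two-group constructions of [18], [19].

Sections II and III give preliminaries and the model. Section IV presents the algorithm, and Section V states the results. Sections VI–VIII contain the proofs, and Section IX concludes.

## II. Preliminaries

### A. Properties of Convex Functions

Let $|\cdot|$ be the Euclidean norm. A $\mu$-strongly convex function $\varphi$ satisfies

$$\varphi(x')\ge\varphi(x)+\langle g,x'-x\rangle+\tfrac\mu2|x'-x|^2,\qquad g\in\partial\varphi(x).\tag{2}$$

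For a proper, lower semicontinuous, convex $\varphi$ and $\eta>0$, consider the subproblem

$$\min_x\ \varphi(x)+\tfrac1{2\eta}|x-y|^2.\tag{3}$$

Its solution $p$ satisfies $(y-p)/\eta\in\partial\varphi(p)$. As in [2], a point $x$ is *$\epsilon$-accurate* if the objective of (3) has a subgradient of norm at most $\epsilon$ at $x$. Since this objective is $\eta^{-1}$-strongly convex, such a point satisfies

$$|x-p|\le\eta\epsilon,\qquad \varphi(x)+\tfrac{|x-y|^2}{2\eta}\le\varphi(p)+\tfrac{|p-y|^2}{2\eta}+\tfrac{\eta\epsilon^2}2.\tag{4}$$

### B. Commonly Used Inequalities

We use Young's inequality $2\langle a,b\rangle\le\sigma\|a\|^2+\sigma^{-1}\|b\|^2$ for $\sigma>0$, and the identity

$$2\langle a-b,b-c\rangle=\|a-c\|^2-\|b-c\|^2-\|a-b\|^2.\tag{5}$$

## III. Confederated Learning

### A. CFL Framework and Random Scheduling

There are $l$ ESs on a connected graph. Let $D$ be its diameter, with $D=1$ if $l=1$. ES $i$ serves a nonempty set $S_i$ of users. These sets are disjoint, and $N=\sum_i|S_i|\ge2$. A *round* has three steps.

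1. Each ES may send a message to its neighbors.
2. Each ES may broadcast to its users.
3. Each user is scheduled with probability $\alpha\in(0,1]$, independently across users and rounds. A scheduled user may solve one subproblem (3) for its own loss and upload a message.

A local solver's answer may depend on the past and on private randomness, but not on scheduling draws made after its subproblem is posed. In the analysis we can therefore define the answer of every user, scheduled or not.

### B. Problem Formulation

The goal is to minimize $F(x)=\frac1N\sum_i\sum_{j\in S_i}f_{ij}(x)$ over $\mathbb R^d$ under the following assumptions.

- **(A1)** Each $f_{ij}:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\mu$-strongly convex.
- **(A2)** At the minimizer $x^*$, there are $g^*_{ij}\in\partial f_{ij}(x^*)$ with $\sum_{ij}g^*_{ij}=0$ and $\frac1N\sum_{ij}|g^*_{ij}|^2\le\zeta^2$, where $\zeta>0$.
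- **(A3)** $F(0)-F^*\le\Delta<\infty$, where $F^*=F(x^*)$.

Assumptions (A2) and (A3) are implicit in [2], whose constant contains the optimal multipliers and the loss at the initial point $0$. Note that $\mu|x^*|^2\le2\Delta$.

For user arrays $x=(x_{ij})$, put

$$\langle x,x'\rangle=\tfrac1N\textstyle\sum_{ij}\langle x_{ij},x'_{ij}\rangle,\qquad \|x\|^2=\langle x,x\rangle,\qquad f(x)=\tfrac1N\sum_{ij}f_{ij}(x_{ij}).$$

A server array $y=(y_i)$ is identified with the user array equal to $y_i$ on $S_i$. A vector such as $x^*$ is identified with a constant array. Let $P$ and $J$ be the orthogonal projections onto server arrays and constant arrays, respectively.

### C. Error Measure

The consensus residual and the total error are

$$C(x,y)=\|x-y\|+\|y-Jy\|,\qquad \operatorname{Err}(x,y)=|f(x)-F^*|+\zeta C(x,y).$$

The objective error in [2] is $N|f(x)-F^*|$, and the residual there is at most $\sqrt{lN}\,C(x,y)$. Thus Err controls both quantities in [2, Thm. 1].

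Let $B(x)=f(x)-F^*-\langle g^*,x-x^*\rangle$. Since $Jg^*=0$,

$$|f(x)-F^*-B(x)|=|\langle g^*,x-Jy\rangle|\le\zeta C(x,y).\tag{6}$$

Together with (2), this gives

$$\tfrac\mu2\|x-x^*\|^2\le B(x)\le\operatorname{Err}(x,y)\le B(x)+2\zeta C(x,y).\tag{7}$$

## IV. Proposed Algorithm

### A. Algorithm Development

A *mixing matrix* is an $l\times l$ matrix $M$ that is self-adjoint on server arrays, satisfies $M\mathbf 1=\mathbf 1$, and has all remaining eigenvalues in $[0,1-\gamma]$ for some $\gamma\in(0,1]$. Choose $n$ with $1\le n\le\min_i|S_i|/M_{ii}$. This number measures how many users the scheduling noise is averaged over. Set

$$\omega=\frac{1-\alpha}{\alpha^2n},\qquad\rho=1+136\omega,\qquad\chi=\rho+\frac1\gamma,\qquad\theta_0=\min\Big\{\frac\alpha4,\frac1{\sqrt{32\rho}}\Big\}.$$

For an integer $t_0\ge0$, define

$$\theta_t=\Big(\frac1{\theta_0}+\frac{(t-t_0)_+}8\Big)^{-1},\quad\nu_t=\frac{16\theta_t^2}\mu,\quad\eta_t=\rho\nu_t,\quad\Pi_k=\prod_{t<k}(1-\theta_t).\tag{8}$$

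Then $\theta_0\ge\alpha/67$ and $\mu\eta_t\le1/2$.

We penalize disagreement between a user and its ES with weight $1/\eta_t$, and disagreement among ESs with weight $1/\nu_t$. Using two different weights makes the costs of scheduling and of the network add in $\chi$. Algorithm 1 applies accelerated, variance-reduced steps to the penalized objective.

**Algorithm 1 (accelerated penalty method for CFL).** Set the server arrays $\hat u^0,\hat w^0,\hat z^0$ and the table $(s^0_{ij})$ to zero. For $t=0,\dots,k-1$, do the following.

1. *Mixing.* The ESs compute
$$\hat y^t=\frac{(1-\theta_t)\hat u^t+(\alpha-\theta_t)\hat w^t+2\theta_t\hat z^t}{1+\alpha},\qquad y^t=M\hat y^t.\tag{9}$$
ES $i$ broadcasts $y_i^t$.

2. *Local solution.* Let $a^t_{ij}\in\{0,1\}$ indicate whether user $(i,j)$ is scheduled. Each scheduled user uploads an $\epsilon_t$-accurate solution $x^t_{ij}$ of (3) with data $(f_{ij},y^t_i,\eta_t)$.

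3. *Aggregation.* With $\tilde g^t_{ij}=(y^t_i-x^t_{ij})/\eta_t$, ES $i$ computes
$$v^t_i=\frac1{|S_i|}\sum_{j\in S_i}\Big[s^t_{ij}+\frac{a^t_{ij}}\alpha(\tilde g^t_{ij}-s^t_{ij})\Big]+\frac{\hat y^t_i-y^t_i}{\nu_t}\tag{10}$$
and $s^{t+1}_{ij}=s^t_{ij}+a^t_{ij}(\tilde g^t_{ij}-s^t_{ij})$.

4. *Update.* The ESs set
$$\begin{aligned}\hat z^{t+1}&=\frac{(1-\theta_t)\hat z^t+2\theta_t\hat y^t-(4\theta_t/\mu)v^t}{1+\theta_t},\\ \hat u^{t+1}&=\hat y^t+2\theta_t(\hat z^{t+1}-\hat z^t),\\ \hat w^{t+1}&=(1-\alpha)\hat w^t+\alpha\hat y^t.\end{aligned}\tag{11}$$

*Closing stage.* Compute $y^k$ by (9) and keep it fixed for $r=\lceil\alpha^{-1}\ln(1/(\theta_k^2\Pi_k))\rceil$ rounds. A user computes its $\epsilon_k$-accurate solution $x^k_{ij}$ when it is first scheduled in this stage, and outputs $x^{\rm o}_{ij}=x^k_{ij}$. A user that is not scheduled in this stage outputs $x^{\rm o}_{ij}=0$.

### B. Communication Efficiency

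If $M$ is supported on the graph, each iteration takes one round. Every ES sends one vector to its neighbors and broadcasts one vector, and every scheduled user uploads one vector. This is the communication cost of [2]. As in [2], an ES stores one vector per user. The algorithm uses $\mu$, but not $\zeta$ or $\Delta$.

If multiplication by $M$ takes $\tau$ rounds, we use the *$\tau$-round version*. Each iteration spends $\tau$ rounds on mixing and $\tau$ rounds on collecting answers, and a user answers the first time it is scheduled during collection. Each closing round is likewise replaced by $\tau$ rounds. This is Algorithm 1 with $\alpha$ replaced by $1-(1-\alpha)^\tau$.

### C. Implementations of the Mixing Step

*1) One-hop gossip.* For neighbors $i,i'$, let

$$W_{ii'}=\frac{\min\{|S_i|,|S_{i'}|\}}{2|S_i|\max\{\deg i,\deg i'\}}.$$

Set the other off-diagonal entries to zero, and choose the diagonal so that rows sum to one. Since $W_{ii}\ge1/2$, this is a mixing matrix with some gap $\gamma_W\in(0,1/2]$. For $M=W$, we can take $\tau=1$ and $n=\min_i|S_i|$.

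*2) Chebyshev gossip* [19]. Let $M=\big[T_m(W/(1-\gamma_W))/T_m(1/(1-\gamma_W))\big]^2$, where $T_m$ is the Chebyshev polynomial. For a suitable $\tau=2m=O(\gamma_W^{-1/2}\log N)$, the remaining eigenvalues lie in $[0,1/N]$. Hence $M_{ii}\le(|S_i|+1)/N$, and we can take $\gamma=1/2$ and $n=N/2$.

*3) Exact averaging.* Summing up a shortest-path tree and relaying the result back implements $M=J$. Here $\tau=2D$, $\gamma=1$ and $n=N$.

## V. Convergence Analysis

Define $\bar\epsilon_0=0$ and $\bar\epsilon_{t+1}^2=(1-\theta_t)\bar\epsilon_t^2+\theta_t\epsilon_t^2$.

**Theorem 1.** *Assume (A1)–(A3). For any mixing matrix, $t_0\ge0$ and $k\ge1$, the output of Algorithm 1 satisfies*

$$\mathbb E\operatorname{Err}(x^{\rm o},y^k)\le3\mathcal E_k,\qquad\mathbb E\,C(x^{\rm o},y^k)^2\le16\chi\nu_k\mathcal E_k,$$

*where*

$$\mathcal E_k=17\chi\nu_k\zeta^2+\frac{36\bar\epsilon_k^2}\mu+\eta_k\epsilon_k^2+\frac{24\Pi_k\Delta}{\alpha^2}.$$

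**Theorem 2.** *There are universal constants $c_0,c$ with the following property. Assume (A1)–(A3) and $\epsilon_t\le\epsilon$ for all $t$. Suppose that multiplication by $M$ takes $\tau\ge1$ rounds and that*

$$K\ge c_0\Big(\tau+\frac1\alpha\Big)\ln\frac{2+\mu\Delta/\zeta^2}\alpha.\tag{12}$$

*Then the $\tau$-round version with $k=\lfloor K/(8\tau)\rfloor$ and $t_0=\lfloor k/2\rfloor$ stops within $K$ rounds, and*

$$\mathbb E\operatorname{Err}(x^{\rm o},y^k)\le c\Big[\Big(\frac{\tau^2}\gamma+\frac1{\alpha^2n}\Big)\frac{\zeta^2}{\mu K^2}+\frac{\epsilon^2}\mu\Big].$$

For the lower bound, an algorithm may use shared randomness, messages of any size and unlimited computation. It must follow the rounds of Section III-A, and it learns about the losses only through $\epsilon$-accurate answers to (3), with $y$ and $\eta$ of its choice. Define

$$\Lambda=\max_{U_0,U_1}\frac{|U_0|}N\max\{1,\operatorname{dist}(U_0,U_1)\}^2.$$

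The maximum is over disjoint nonempty user sets of equal size, and dist is the smallest graph distance between their ESs.

**Theorem 3.** *There is a universal constant $c'>0$ with the following property. Fix any network, $\mu,\zeta>0$, $\epsilon\ge0$, $\Delta\ge(\zeta^2+\epsilon^2)/\mu$ and $K\ge D+1/\alpha$. For every $K$-round algorithm, there are a dimension, losses satisfying (A1)–(A3), and $\epsilon$-accurate solvers for which its output $(x,y)$ satisfies*

$$\mathbb E\operatorname{Err}(x,y)\ge\frac\mu2\mathbb E\|x-x^*\|^2\ge c'\Big[\Big(\Lambda+\frac1{\alpha^2N}\Big)\frac{\zeta^2}{\mu K^2}+\frac{\epsilon^2}\mu\Big].$$

### A. Discussions

*Comparison with [2].* Take $M=W$ and $t_0=0$. Then $\theta_k\le8/k$, $\Pi_k\le(1+\alpha k/536)^{-8}$, and the closing stage lasts $O(\alpha^{-1}\log(2k/\alpha))$ rounds. With exact local solutions, both the objective error and the unsquared consensus residual are therefore $O(1/k^2)$.

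The same rate holds when $\epsilon_t=O(1/t)$. Indeed, if $\epsilon_t\le a\theta_t$, then $\bar\epsilon_t^2\le2a^2\theta_t^2$ by induction, because $\theta_{t+1}^2\ge(1-\theta_t/4)\theta_t^2$. The bound of [2] is $O(1/k)$ for these accuracies. For constant $\epsilon_t$, Theorem 1 still gives $\mathbb E\,C=O(1/k)$, whereas the consensus bound of [2] does not tend to zero.

*Optimality.* Up to universal constants, the coefficient of $\zeta^2/(\mu K^2)$ is as follows.

| Method | Coefficient |
|---|---|
| One-hop gossip | $\gamma_W^{-1}+1/(\alpha^2\min_i\lvert S_i\rvert)$ |
| Chebyshev gossip | $\gamma_W^{-1}\log^2N+1/(\alpha^2N)$ |
| Exact averaging | $D^2+1/(\alpha^2N)$ |
| Lower bound | $\Lambda+1/(\alpha^2N)$ |

On a path with equal loads $|S_i|$, the users of the first and last $\lceil l/4\rceil$ ESs give $\Lambda\ge D^2/16$. Nearly equal loads change only the constant. Thus (1) is the minimax rate over networks with $N$ users and diameter $D$, in the range covered by Theorems 2 and 3.

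Similar cuts show that (1) is optimal on each evenly loaded ring or grid of fixed dimension. It is also optimal on every network of bounded diameter, since $\Lambda\ge1/3$, and on every network with $\alpha\le1/(D\sqrt N)$. On other individual graphs, the upper and lower network terms may differ.

## VI. Proof of Theorem 1

Part I derives a coupling inequality for the penalized objective. Part II turns it into a contraction, and Part III converts the contraction into bounds on the output.

### A. Part I

Let $\mathcal R$ be the range of $M$ on server arrays; it contains $x^*$. With $M^\dagger$ the pseudoinverse, define on $\mathcal R$

$$\langle y,y'\rangle_Q=\langle y,M^\dagger y'\rangle,\qquad\langle y,y'\rangle_A=\langle y,y'\rangle_Q-\langle y,y'\rangle.$$

Diagonalizing $M$ shows that $\langle y,x^*\rangle_A=0$ and $\|y\|_A^2\ge\gamma\|y-Jy\|^2$. For $\nu>0$, $\eta=\rho\nu$ and $y\in\mathcal R$, put

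$$q_\nu(x,y)=\frac{\|x-y\|^2}\eta+\frac{\|y\|_A^2}\nu,\qquad\Phi_\nu(y)=\min_x\Big\{f(x)+\frac12q_\nu(x,y)\Big\}.$$

The Cauchy–Schwarz inequality and (6) give

$$C(x,y)^2\le\chi\nu\,q_\nu(x,y),\qquad f(x)-F^*\ge B(x)-\sqrt{\chi\nu\zeta^2q_\nu(x,y)}.\tag{13}$$

In particular,

$$\Phi_\nu(y)\ge F^*-\chi\nu\zeta^2/2.\tag{14}$$

Let $p$ attain the minimum in $\Phi_\nu(y)$. With the pair $(y,\nu)$ we associate

$$g=(y-p)/\eta,\qquad q=q_\nu(p,y),\qquad G(\cdot)=\langle g,\cdot\rangle+\nu^{-1}\langle y,\cdot\rangle_A.$$

Suppose that $\mu\eta\le1/2$, $\nu'\ge\nu$ and $y'\in\mathcal R$, and let $g'$ be associated with $(y',\nu')$. Appendix A proves

$$\Phi_\nu(y')\le\Phi_\nu(y)+G(y'-y)+\tfrac1{2\nu}\|y'-y\|_Q^2,\tag{15}$$

$$\Phi_{\nu'}(y')\ge\Phi_\nu(y)+G(y'-y)-\big(\tfrac{\nu'}\nu-1\big)\tfrac q2+\tfrac\eta2\|g-g'\|^2,\tag{16}$$

$$F^*\ge\Phi_\nu(y)+G(x^*-y)+\tfrac q4+\tfrac\mu4\|y-x^*\|_Q^2,\tag{17}$$

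$$|G(y')|\le\sqrt{q/\nu}\,\|y'\|_Q.\tag{18}$$

Let $u^t,w^t,z^t$ be the images of $\hat u^t,\hat w^t,\hat z^t$ under $M$, and let $g^t$ be associated with $(y^t,\nu_t)$. For the analysis, introduce the moving averages

$$(V_{t+1},h^{t+1},\bar\nu_{t+1})=(1-\alpha)(V_t,h^t,\bar\nu_t)+\alpha(\Phi_{\nu_t}(y^t),g^t,\nu_t),$$

starting from $(V_0,h^0,\bar\nu_0)=(\Phi_{\nu_0}(0),g^0,\nu_0)$. The array $w^t$ averages the points $y^0,y^1,\dots$ with the same weights. With $\nu_{-1}=\nu_0$, Appendix B proves

$$\nu_{t-1}\le(1+\theta_t/3)\nu_t,\qquad\alpha(\bar\nu_t-\nu_t)\le\tfrac23\theta_t\nu_t.\tag{19}$$

We now drop the index $t$, mark index $t+1$ by $+$, and write $\Phi=\Phi_{\nu_t}(y^t)$ and $U=\Phi_{\nu_{t-1}}(u^t)$. Averaging (16) over past iterates and using Jensen's inequality gives

$$V\ge\Phi+G(w-y)-\big(\tfrac{\bar\nu}\nu-1\big)\tfrac q2+\tfrac\eta2\|g-h\|^2.$$

Add this inequality with weight $(\alpha-\theta)/2$, inequality (16) at $(u,\nu_{t-1})$ with weight $(1-\theta)/2$, and (17) with weight $\theta$. By (9), the linear terms sum to $\theta G(x^*-z)$. The coefficient of $q/4$ is

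$$\theta-(1-\theta)\big(\tfrac{\nu_{t-1}}\nu-1\big)-(\alpha-\theta)\big(\tfrac{\bar\nu}\nu-1\big),$$

which is nonnegative by (19). Since $\theta\le\alpha/4$, we obtain

$$\begin{aligned}\tfrac{1+\alpha}2\Phi\le{}&\tfrac{1-\theta}2U+\tfrac{\alpha-\theta}2V+\theta F^*+\theta G(z-x^*)\\&-\tfrac{\theta\mu}4\|y-x^*\|_Q^2-\tfrac{3\alpha\eta}{16}\|g-h\|^2.\end{aligned}\tag{20}$$

### B. Part II

Define

$$Z_t=\tfrac12(U_t+V_t)-F^*+\tfrac\mu8\|z^t-x^*\|_Q^2,\qquad\mathcal L_t=Z_t+6\omega\nu_{t-1}\|s^t-h^t\|^2.$$

By (15), (11) and $\theta^2/\nu=\mu/16$,

$$\tfrac12U^+\le\tfrac12\Phi+\theta G(z^+-z)+\tfrac\mu{16}\|z^+-z\|_Q^2.$$

Adding $\frac12V^+=\frac{1-\alpha}2V+\frac\alpha2\Phi$ and applying (20) yields

$$\begin{aligned}\tfrac{U^++V^+}2-F^*\le{}&(1-\theta)\big(\tfrac{U+V}2-F^*\big)+\theta G(z^+-x^*)+\tfrac\mu{16}\|z^+-z\|_Q^2\\&-\tfrac{\theta\mu}4\|y-x^*\|_Q^2-\tfrac{3\alpha\eta}{16}\|g-h\|^2.\end{aligned}\tag{21}$$

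*1) The $z$-update.* Applying $M$ to (11) gives $(4\theta/\mu)Mv=(1-\theta)(z-z^+)+2\theta(y-z^+)$. Take the $Q$-inner product with $z^+-x^*$, use (5), and discard a nonpositive term:

$$\begin{aligned}\theta\langle v,z^+-x^*\rangle\le{}&\tfrac\mu8\big[(1-\theta)\|z-x^*\|_Q^2-(1+\theta)\|z^+-x^*\|_Q^2\big]\\&-\tfrac{\mu(1-\theta)}8\|z^+-z\|_Q^2+\tfrac{\theta\mu}4\|y-x^*\|_Q^2.\end{aligned}\tag{22}$$

Let $e=\tilde g-g$ and $\xi_{ij}=(a_{ij}/\alpha-1)(\tilde g_{ij}-s_{ij})$. By (4), $\|e\|\le\epsilon_t$. For $y'\in\mathcal R$ we have $\langle\hat y-y,y'\rangle=\langle y,y'\rangle_A$, so (10) gives

$$G(y')=\langle v-e-\xi,y'\rangle.$$

Write $\|\xi\|_M^2=\langle P\xi,MP\xi\rangle$. Then $|\langle\xi,y'\rangle|\le\|\xi\|_M\|y'\|_Q$ and $\|y'\|\le\|y'\|_Q$. By Young's inequality,

$$\begin{aligned}-\theta\langle e,z^+-x^*\rangle&\le\tfrac{\theta\mu}8\|z^+-x^*\|_Q^2+\tfrac{2\theta}\mu\epsilon_t^2,\\-\theta\langle\xi,z^+-z\rangle&\le\tfrac\mu{32}\|z^+-z\|_Q^2+\tfrac\nu2\|\xi\|_M^2.\end{aligned}$$

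Let $\mathbb E_t$ be the expectation over $a^t$, given the past and all answers $x^t_{ij}$. Then $\mathbb E_t\langle\xi,z-x^*\rangle=0$. Since $(1-\theta)/8\ge1/16+1/32$, combining these bounds with (21) and (22) gives

$$\mathbb E_tZ^+\le(1-\theta)Z+\tfrac{2\theta}\mu\epsilon_t^2+\tfrac\nu2\mathbb E_t\|\xi\|_M^2-\tfrac{3\alpha\eta}{16}\|g-h\|^2.\tag{23}$$

*2) The scheduling noise.* The $\xi_{ij}$ are conditionally independent and centered. Therefore

$$\begin{aligned}\mathbb E_t\|\xi\|_M^2&=\frac{1-\alpha}{\alpha N}\sum_i\frac{M_{ii}}{|S_i|}\sum_{j\in S_i}|\tilde g_{ij}-s_{ij}|^2\\&\le3\alpha\omega\big(\epsilon_t^2+\|g-h\|^2+\|s-h\|^2\big).\end{aligned}\tag{24}$$

The table satisfies

$$\begin{aligned}\mathbb E_t\|s^+-h^+\|^2&=\alpha\|e+(1-\alpha)(g-h)\|^2+(1-\alpha)\|s-h-\alpha(g-h)\|^2\\&\le(1-\tfrac\alpha2)\|s-h\|^2+4\alpha\|g-h\|^2+2\alpha\epsilon_t^2.\end{aligned}\tag{25}$$

Here we used Young's inequality with $\sigma=1$ on the first square and $\sigma=\alpha/2$ on the second.

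*3) Combining.* Substitute (24) into (23) and add $6\omega\nu$ times (25). The resulting coefficients are as follows.

- For $\|g-h\|^2$, the coefficient is $\frac{51}2\alpha\omega\nu-\frac3{16}\alpha\eta\le0$, because $\eta\ge136\omega\nu$.
- For $\|s-h\|^2$, it is $6\omega\nu(1-\alpha/4)\le6\omega\nu_{t-1}(1-\theta)$.
- For $\epsilon_t^2$, it is $(2+216\theta\alpha\omega)\theta/\mu\le6\theta/\mu$. Indeed, $\theta\sqrt\omega\le1/65$ and $\alpha\sqrt\omega\le1$.

Hence

$$\mathbb E_t\mathcal L_{t+1}\le(1-\theta_t)\mathcal L_t+6\theta_t\epsilon_t^2/\mu.$$

Appendix B shows that $\mathcal L_0\le4\Delta/\alpha^2+\eta_0\zeta^2$ and $\Pi_k\eta_0\le\eta_k$. With $\Gamma=\chi\nu_k\zeta^2$, it follows that

$$\mathbb E\mathcal L_k\le4\Pi_k\Delta/\alpha^2+\Gamma+6\bar\epsilon_k^2/\mu.\tag{26}$$

### C. Part III

Take $t=k$. By (19), both $\nu_{k-1}$ and $\bar\nu_k$ are at most $2\nu_k$. Thus (14) shows that $U-F^*+\Gamma$ and $V-F^*+\Gamma$ are nonnegative, and so is $\mathcal L_k+\Gamma$. By (18),

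$$\theta G(z-x^*)\le\tfrac14\sqrt{\mu q}\,\|z-x^*\|_Q\le\tfrac q8+\tfrac\mu8\|z-x^*\|_Q^2.$$

Inequality (20) now gives $\frac{1+\alpha}2(\Phi-F^*)\le\mathcal L_k+\Gamma+q/8$. The right side is nonnegative, so

$$\Phi-F^*\le2\mathcal L_k+2\Gamma+q/4.$$

On the other hand, (13) gives $\Phi-F^*\ge q/2-\sqrt{\Gamma q}\ge3q/8-2\Gamma$. Eliminating $q$, we find $\Phi-F^*\le6\mathcal L_k+10\Gamma$.

Put $\tilde q=q_{\nu_k}(x^k,y^k)$. By (13) and (4),

$$B(x^k)+\tfrac{\tilde q}4\le f(x^k)-F^*+\tfrac{\tilde q}2+\Gamma\le6\mathcal L_k+11\Gamma+\tfrac12\eta_k\epsilon_k^2.$$

Using (13) again and (26), we obtain

$$\mathbb E\Big[B(x^k)+\frac{C(x^k,y^k)^2}{4\chi\nu_k}\Big]\le\mathcal E_k.\tag{27}$$

It remains to treat the closing stage. A user misses it with probability $\delta=(1-\alpha)^r\le\theta_k^2\Pi_k$, independently of $(x^k,y^k)$. Each user's contribution to $B$ is nonnegative, and $B(0)\le\Delta$. Together with (7) and (27), this gives

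$$\mathbb EB(x^{\rm o})\le\mathbb EB(x^k)+\delta\Delta,\qquad\mathbb E\|x^{\rm o}-x^k\|^2=\delta\,\mathbb E\|x^k\|^2\le\tfrac{4\delta}\mu(\Delta+\mathcal E_k).$$

Since $C(x^{\rm o},y^k)^2\le2C(x^k,y^k)^2+2\|x^{\rm o}-x^k\|^2$ and $\Pi_k\Delta\le\mathcal E_k/24$,

$$\mathbb E\Big[B(x^{\rm o})+\frac{C(x^{\rm o},y^k)^2}{8\chi\nu_k}\Big]\le\mathcal E_k+\delta\Delta+\frac{\delta(\Delta+\mathcal E_k)}{16\chi\theta_k^2}\le2\mathcal E_k.$$

This proves the consensus bound. The bound on Err follows from (7), because $2\zeta C\le C^2/(8\chi\nu_k)+8\Gamma$ and $8\Gamma\le\mathcal E_k$. ∎

## VII. Proof of Theorem 2

Let $\alpha'=1-(1-\alpha)^\tau$ and $H=\tau+1/\alpha$. We apply Theorem 1 with $\alpha'$ in place of $\alpha$. We have $\alpha'\ge\alpha$ and $\alpha'\ge1-e^{-\alpha\tau}\ge\tau/H$. If $\alpha<1$, write $1-\alpha'=e^{-a}$ with $a\ge\alpha\tau$. Then

$$\omega=\frac1{4n\sinh^2(a/2)}\le\frac1{\alpha^2\tau^2n}.\tag{28}$$

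If $\alpha=1$, then $\omega=0$ and the same bound holds.

We first count rounds. From (8), $\ln(1/\Pi_k)\le\alpha'k/3$ and $\ln(1/\theta_k)\le\ln(67/\alpha')+\alpha'k/536$. Therefore $r\le1+k/2+(2/\alpha')\ln(67/\alpha)$. The total number of rounds is at most

$$2\tau(k+r)\le\tfrac38K+2\tau+4H\ln(67/\alpha),$$

which is at most $K$ when $c_0$ is large enough.

Next we bound $\mathcal E_k$. Since $\theta_k\le16/k=O(\tau/K)$, inequality (28) gives

$$\chi\nu_k\zeta^2=O\Big(\Big(\frac{\tau^2}\gamma+\frac1{\alpha^2n}\Big)\frac{\zeta^2}{\mu K^2}\Big).$$

The two accuracy terms sum to at most $37\epsilon^2/\mu$. Finally, let $X=K/H$. Then $\Pi_k\le e^{-\alpha't_0/67}\le e^{-c_1X}$ for a universal $c_1>0$, and $K/\tau\le2X/\alpha$. Thus

$$\frac{\Pi_k\Delta}{\alpha'^2}\le\frac{\tau^2\zeta^2}{\mu K^2}\cdot\frac{4\mu\Delta}{\alpha^4\zeta^2}X^2e^{-c_1X}.$$

By (12), the second factor is bounded by a universal constant when $c_0$ is large enough. ∎

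## VIII. Proof of Theorem 3

Part I constructs a random instance, Part II limits what any algorithm can learn about it, and Part III derives the three terms. The first inequality of the theorem is (7).

### A. Part I

Fix disjoint user sets $U_0,U_1$ of size $m$, an integer $h\ge1$, and $T=2h$. The model space is a product of $T$ copies of $\mathbb R^{d'}$. For $s=1,\dots,T$, independently choose a uniformly random standard basis vector $b_s$ of the $s$th copy. Define $\kappa>0$ by $2(N/m)\mu^2\kappa^2T^5=\zeta^2$, and put

$$x^*=\kappa\sum_{s=1}^T(T+1-s)b_s,\qquad\lambda_s=\mu\kappa\sum_{s'=s}^T(T+1-s')\le\mu\kappa T^2.$$

The radius $R=|x^*|$ depends on neither the $b_s$ nor $d'$. Define the *links*

$$\phi_1(x)=(T\kappa-\langle b_1,x\rangle)_+,\qquad\phi_s(x)=(\langle b_{s-1}-b_s,x\rangle-\kappa)_+\quad(2\le s\le T).$$

Every user has the loss $\frac\mu2|x|^2$ plus the indicator of the ball $\{|x|\le R\}$. A user in $U_\sigma$ also *holds* the links with $s\equiv\sigma\pmod 2$, meaning that $\frac Nm\sum_{s\equiv\sigma}\lambda_s\phi_s$ is added to its loss. Assumption (A1) holds.

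At $x^*$, the argument of every positive part is zero. With $b_0=0$, we therefore have $b_{s-1}-b_s\in\partial\phi_s(x^*)$. Let the array $\psi$ equal $\frac Nm\sum_{s\equiv\sigma}\lambda_s(b_{s-1}-b_s)$ on $U_\sigma$ and zero elsewhere. Summation by parts gives $J\psi=-\mu x^*$. Hence $g^*=\mu x^*+\psi=\psi-J\psi$ is an array of subgradients with mean zero, and $x^*$ is the minimizer.

The vectors $b_{s-1}-b_s$ of a given parity are orthogonal, so

$$\|g^*\|^2\le\|\psi\|^2\le\tfrac{2N}m\textstyle\sum_s\lambda_s^2\le\zeta^2.$$

Also, $F(0)-F^*\le F(0)=\lambda_1T\kappa\le\zeta^2/\mu$. This verifies (A2) and (A3). All subproblems for this instance are answered exactly.

### B. Part II

Assign a *level* to every user and ES, initially zero. Whenever the protocol permits a message, the receiver takes the maximum of its level and the sender's. A scheduled user of level $s$ that holds link $s+1$ moves to level $s+1$ before solving its subproblem. After this step, the user does not hold the link immediately above its level. Levels depend only on the schedule.

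*Claim.* Suppose that, with probability at least $1/2$, no level exceeds $h$ after $K$ rounds. Then some instance above satisfies

$$\mathbb E\|x-x^*\|^2\ge\frac{m\zeta^2}{1024N\mu^2h^2}.\tag{29}$$

To prove the claim, project all user outputs onto the ball, which cannot increase their distance to $x^*$. Condition on the schedule and the algorithm's randomness. Consider a *truncated run*, in which every subproblem is answered after deleting the links above the user's level. By induction, the state of a node of level $s$ in this run depends only on $b_1,\dots,b_s$.

Let $p$ be an answer or an output of a user of level $s$ in the truncated run. Then $|p|\le R$, and $p$ is independent of $b_{s'}$ for $s'>s$. At most $4R^2/\kappa^2$ coordinates of $p$ exceed $\kappa/2$ in absolute value, so

$$\Pr\big(|\langle b_{s'},p\rangle|>\kappa/2\big)\le\frac{4R^2}{\kappa^2d'}.$$

There are at most $N(K+1)T$ such pairs $(p,s')$. For $d'\ge16N(K+1)TR^2/\kappa^2$, all these inner products are at most $\kappa/2$ in absolute value with probability at least $3/4$.

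On this event, consider a user of level $s$ solving a subproblem. Its deleted links have indices at least $s+2$, so they vanish at its answer. Since they are nonnegative everywhere, that answer also solves the full subproblem. By induction, the true and truncated runs coincide.

With probability at least $1/4$, this event occurs and no level exceeds $h$. Every user's output then has squared error at least

$$\kappa^2\sum_{s>h}\big(T+\tfrac12-s\big)^2\ge\kappa^2h^3/4.$$

The expected error over the random instance is thus at least $\kappa^2h^3/16$, which equals the right side of (29). Some fixed instance attains this bound, proving the claim.

### C. Part III

*1) The network term.* Choose $U_0,U_1$ attaining $\Lambda$, and let $\bar d=\max\{1,\operatorname{dist}(U_0,U_1)\}$. Consecutive levels are created in different sets, and a level needs at least $\bar d$ rounds to pass from one set to the other. No level can therefore exceed $h=\lceil K/\bar d\rceil\le2K/\bar d$. By (29), the expected squared error is at least $\Lambda\zeta^2/(4096\mu^2K^2)$.

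*2) The scheduling term.* Let $U_0,U_1$ be single users. The largest level is at most the total number of times they are scheduled, whose mean is $2\alpha K$. By Markov's inequality, the claim applies with $h=\lceil4\alpha K\rceil\le5\alpha K$. The expected squared error is at least $\zeta^2/(25600\alpha^2N\mu^2K^2)$.

*3) The accuracy term.* In dimension one, give every user the loss $\frac\mu2(x-\sigma\epsilon/\mu)^2$, with a common sign $\sigma=\pm1$. Both instances satisfy (A1)–(A3). The exact solution of (3) for $\frac\mu2x^2$ is $\epsilon$-accurate for both. With these answers the instances are indistinguishable, so one of them has expected squared error at least $\epsilon^2/\mu^2$.

The largest of these three bounds is at least their average, which proves the theorem. ∎

## IX. Conclusions

For the nonsmooth strongly convex losses of [2], CFL admits an $O(1/K^2)$ rate in objective value and consensus at an unchanged communication cost per round. After the initial period (12), and with no restriction on the dimension, (1) is the minimax rate over networks of a given diameter. Unlike the ADMM of [2], our method needs to know $\mu$. We have not optimized the constants or evaluated the method numerically. Determining the exact network term for every individual graph remains open.

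## Appendix A. Proof of (15)–(18)

Recall that $q=\eta\|g\|^2+\|y\|_A^2/\nu$ and $\Phi_\nu(y)=f(p)+q/2$.

For (15), use $x=p$ in the minimum defining $\Phi_\nu(y')$, expand the squares, and use $\eta\ge\nu$.

For (16), let $\eta'=\rho\nu'$ and $p'=y'-\eta'g'$. The subgradient inequality $f(p')\ge f(p)+\langle g,p'-p\rangle$ rearranges to

$$f(p')+\tfrac{\eta'}2\|g'\|^2\ge f(p)+\tfrac\eta2\|g\|^2+\langle g,y'-y\rangle-\tfrac{\eta'-\eta}2\|g\|^2+\tfrac{\eta'}2\|g-g'\|^2.$$

Expanding $\|y'/\nu'-y/\nu\|_A^2\ge0$ gives

$$\frac{\|y'\|_A^2}{2\nu'}\ge\frac{\|y\|_A^2}{2\nu}+\frac{\langle y,y'-y\rangle_A}\nu-\frac{\nu'-\nu}{2\nu^2}\|y\|_A^2.$$

Adding the two inequalities and using $\eta'\ge\eta$ proves (16).

For (17), apply (2) at $p$ and use $\langle y,x^*\rangle_A=0$:

$$F^*\ge\Phi_\nu(y)+G(x^*-y)+\tfrac q2+\tfrac\mu2\|p-x^*\|^2.$$

Moreover,

$$\|y-x^*\|_Q^2\le2\|p-x^*\|^2+2\eta^2\|g\|^2+\|y\|_A^2\le2\|p-x^*\|^2+2\eta q.$$

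Multiplying by $\mu/4$ and using $\mu\eta\le1/2$ proves (17).

Finally, the Cauchy–Schwarz inequality gives $G(y')^2\le q(\|y'\|^2/\eta+\|y'\|_A^2/\nu)$, which implies (18).

## Appendix B. Proof of (19) and of the Initial Bound

*1) The schedule.* By (8), $\theta_t/\theta_{t-1}\ge1-\theta_t/8$ for $t\ge1$. Hence

$$\nu_t/\nu_{t-1}\ge1-\theta_t/4\ge(1+\theta_t/3)^{-1}.$$

This proves the first part of (19). It also gives $\nu_t\ge(1-\theta_{t-1})\nu_{t-1}$, and so $\Pi_k\eta_0\le\eta_k$.

Similarly, $\theta_t\nu_t\ge(1-3\theta_t/8)\theta_{t-1}\nu_{t-1}\ge(1-\alpha/2)\theta_{t-1}\nu_{t-1}$. Since $1-\alpha\le(1-\alpha/2)^2$, we get $(1-\alpha)\theta_{t-1}\nu_{t-1}\le(1-\alpha/2)\theta_t\nu_t$. Starting from $\bar\nu_0=\nu_0$, induction now gives

$$\begin{aligned}\alpha(\bar\nu_t-\nu_t)&=(1-\alpha)\alpha(\bar\nu_{t-1}-\nu_{t-1})+\alpha(\nu_{t-1}-\nu_t)\\&\le\tfrac23(1-\tfrac\alpha2)\theta_t\nu_t+\tfrac\alpha3\theta_t\nu_t=\tfrac23\theta_t\nu_t.\end{aligned}$$

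*2) The initial value.* Let $R=|x^*|$. Taking $x=x^*$ in the definition of $\Phi_{\nu_0}(0)$ gives $U_0=V_0\le F^*+R^2/(2\eta_0)$.

Monotonicity of the subdifferentials gives $\langle g^0-g^*,-\eta_0g^0-x^*\rangle\ge0$. Since $\langle g^*,x^*\rangle=0$, this reads $\eta_0\|g^0\|^2\le\langle g^0,\eta_0g^*-x^*\rangle$, and thus $\|g^0\|^2\le\zeta^2+R^2/\eta_0^2$. Using $6\omega\nu_0\le\eta_0/22$ and $\mu\eta_0\le1/2$, we obtain

$$\mathcal L_0\le\Big(\frac12+\frac1{16}+\frac1{22}\Big)\frac{R^2}{\eta_0}+\frac{\eta_0\zeta^2}{22}\le\frac{R^2}{\eta_0}+\eta_0\zeta^2.$$

Finally, $1/\eta_0=\mu\max\{1/(\rho\alpha^2),2\}\le2\mu/\alpha^2$ and $\mu R^2\le2\Delta$. Therefore $\mathcal L_0\le4\Delta/\alpha^2+\eta_0\zeta^2$.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

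[2] B. Wang, J. Fang, H. Li, X. Yuan and Q. Ling, "Confederated learning: Federated learning with decentralized edge servers," arXiv:2205.14905, 2022.

[3] B. Wang, J. Fang, H. Li and Y. C. Eldar, "Communication efficient confederated learning: An event-triggered SAGA approach," arXiv:2402.18018, 2024.

[4] H. Hendrikx, F. Bach and L. Massoulié, "An optimal algorithm for decentralized finite sum optimization," arXiv:2005.10675, 2020.

[5] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[6] Y. Xu and S. Zhang, "Accelerated primal-dual proximal block coordinate updating methods for constrained convex optimization," arXiv:1702.05423, 2017.

[7] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 2018.

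[8] L. Condat, E. Gasanov and P. Richtárik, "The stochastic multi-proximal method for nonsmooth optimization," arXiv:2505.12409, 2025.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[10] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[11] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[12] K. Zhou et al., "Direct acceleration of SAGA using sampled negative momentum," *AISTATS*, 2019.

[13] D. Driggs, M. J. Ehrhardt and C.-B. Schönlieb, "Accelerating variance-reduced stochastic gradient methods," arXiv:1910.09494, 2019.

[14] Q. Tran-Dinh, O. Fercoq and V. Cevher, "A smooth primal-dual optimization framework for nonsmooth composite convex minimization," *SIAM J. Optim.*, 2018.

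[15] H. Li, C. Fang, W. Yin and Z. Lin, "Decentralized accelerated gradient methods with increasing penalty parameters," *IEEE Trans. Signal Process.*, 2020.

[16] Z. Li, W. Shi and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[17] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.
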